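# MOLA: Competing with the Best-Tuned Scalar OLLA on Arbitrary Capacity Sequences from ACK/NACK Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned schedulers are meant to replace Outer-Loop Link Adaptation (OLLA), yet their regret bounds do not compare them with OLLA. The comparison is difficult because OLLA's state depends on ACKs that the learner never observes. We show that it can be made without a channel model. Let the capacities be any sequence in $[0,1]$ fixed in advance, and let feedback be immediate. With continuous rates, *Model-free Online Link Adaptation* (MOLA) has expected goodput regret $O(T^{6/7}\log T)$ against the best unclipped scalar OLLA in hindsight, optimized over all BLER targets, step sizes and initial rates in $[0,1]$. Every scheduler has worst-case regret $\Omega(T^{3/4}/\log^{5/4}T)$. Matching OLLA is therefore polynomially harder than matching the best fixed rate, although a gap between our two exponents remains. With side information and finite MCS tables, we obtain regret $\widetilde O(K^{2/5}T^{4/5})$ against any $K$ given controllers whose rates are nonincreasing in their own NACK counts. This bound involves no step size, mixing time or number of states. With both side information and a continuum of tunings, linear regret is unavoidable.

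## 1 Introduction

A transmitter selects a rate in each slot and learns whether the block was decoded. OLLA handles this problem by raising the rate after an ACK and lowering it after a NACK (Sampath et al., 1997; Pedersen et al., 2007). It needs no channel model, but its goodput depends on a step size and a target block error rate (BLER) that must be tuned.

The SOLA paper (Anonymous, 2027) proves logarithmic regret for a learned alternative, assuming a fixed linear channel and a known noise law. Its comparisons with OLLA, and its results under unannounced channel changes, are experimental. This leaves a basic question open. *Can a scheduler that sees only its own ACKs earn as much as the best-tuned OLLA, whatever the channel does?* There are three obstacles.

**Hidden state.** When the learner tries one configuration, it misses the feedback that the others would have received. It then does not know which rates they would choose. For general finite-state comparators under bandit feedback, this effect forces regret $T/\mathrm{polylog}\,T$ (Feige et al., 2014).

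**No forgetting.** OLLA is an integrator. On an arbitrary channel, one missed ACK can affect its state forever, so reductions based on bounded memory or mixing do not apply.

**Discontinuous tuning.** An arbitrarily small change of parameters can change OLLA's goodput by $\Omega(T)$. Competing with a fine grid of tunings is therefore not sufficient.

**This paper.** We construct trajectories that stay above OLLA's trajectory and can be executed from the learner's own feedback. An exact identity shows that OLLA's goodput is, up to boundary terms, an increasing function of its trajectory. A higher trajectory thus earns almost as much, even if the two never meet.

**Summary of Contributions.** All results concern capacity sequences fixed in advance, immediate feedback, and OLLA without state clipping.

1. **No regret against every tuning.** With continuous rates and no side information, MOLA runs in polynomial time and has regret $O(T^{6/7}\log T)$. It also competes with an OLLA that is retuned at unknown times (Theorem 1).
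2. **Separation from fixed rates.** Regret $\widetilde\Omega(T^{3/4})$ is unavoidable in that setting (Theorem 2). The best fixed rate can be matched with regret $\widetilde O(T^{2/3})$.
3. **Side information and MCS tables.** Any $K$ given OLLA configurations, with arbitrary exogenous inner loops, can be matched with regret $\widetilde O(K^{2/5}T^{4/5})$ (Theorem 3). The restriction to finitely many configurations cannot be dropped (Proposition 4).

## 2 Related Works

**Learning for link adaptation.** Saxena et al. (2020) bound the Bayesian regret of Thompson sampling under a latent SINR model. SALAD (Wiesmayr et al., 2025) infers SINR from ACK/NACK feedback, and Maggi et al. (2026) study regret for the SINR estimation loss. Wang et al. (2026) show that their reinforcement-learning policy class contains OLLA, which compares the two optima. To our knowledge, no earlier work bounds goodput regret against the best OLLA on arbitrary channels.

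**Posted prices.** Rate selection is the posted-price problem, with capacity in place of valuation. Karp et al. (2000) use the same model for congestion control. Kleinberg & Leighton (2003) prove that regret against the best fixed price on arbitrary sequences is $\widetilde\Theta(T^{2/3})$. Xu & Wang (2022) extend this exponent to linear policies, and Xu & Wang (2021) give logarithmic regret under known noise. These comparators have no feedback-driven state. Paes Leme et al. (2021) compete with the valuation itself, assuming that it moves slowly. Our lower bound uses the equal-revenue distribution familiar from this literature, together with the random-sign mixtures used in testing lower bounds (Paninski, 2008).

**Stateful comparators.** Arora et al. (2012) use mini-batching to control policy regret under bounded memory. For general finite-state policies, Feige et al. (2014) obtain sublinear regret and prove an $\Omega(T/\log^{3/2}T)$ lower bound. The closest technique is that of Emek et al. (2020), who compete with stateful pricing policies by "chasing" them from a different state. Their pricing bounds depend on the inventory size, whereas Theorem 3 needs no bound on the counter. Starting a monotone chain from its top state is a classical device (Propp & Wilson, 1996). Our aggregation step is a two-level version of Exp4 (Auer et al., 2002).

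## 3 Problem Formulation

**Problem setting.** The horizon $T$ is known. Capacities $c_1,\dots,c_T\in[0,1]$ are fixed in advance and are otherwise arbitrary. In slot $t$, the scheduler selects $\rho_t\in[0,1]$, observes $a_t=\mathbb I\{\rho_t\le c_t\}$, and earns $\rho_ta_t$. Upper bounds in this model also hold for any random channel in $[0,1]$ that does not react to the scheduler.

**Scalar OLLA.** The controller $\mathrm{OLLA}(\varepsilon,\Delta,s_1)$ has BLER target $\varepsilon\in[0,1]$, step size $\Delta\in[0,1]$, and state

$$s_{t+1}=s_t+\Delta(\varepsilon-n_t),\qquad n_t=\mathbb I\{s_t>c_t\}. \tag{1}$$

Its goodput is $\sum_t(s_t)_+(1-n_t)$. A negative state always gives an ACK, and a state above one always gives a NACK. Neither earns anything, so the scheduler can simulate these states while transmitting at rate zero. If $s_1\ge-1$, then $s_t\in[-1,\max\{s_1,2\}]$ for all $t$. Equation (1) is the scalar baseline of the SOLA paper, without state clipping.

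**Count controllers.** A *count controller* transmits at rate $f_t(N_t)$, where $N_t$ is the number of NACKs it received before slot $t$. Each map $f_t:\mathbb Z\to[0,1]$ is nonincreasing. The maps are fixed in advance, and $f_t$ is revealed at the start of slot $t$.

This class contains OLLA with an inner loop and an MCS table:

$$f_t(N)=Q\big(b_t+s_1+\Delta(\varepsilon(t-1)-N)\big). \tag{2}$$

Here $Q$ is any nondecreasing rate map, and $b_t$ is any exogenous prediction, such as $x_t^\top\theta$ for a context $x_t$.

**Regret formulation.** For a class $\mathcal C$ of controllers, define

$$\mathrm{Reg}_T(\mathcal C)=\sup_{\pi\in\mathcal C}G(\pi)-\mathbb E\sum_{t=1}^T\rho_ta_t,$$

where $G(\pi)$ is the goodput of $\pi$ when it runs on the same capacities with *its own* feedback.

Let $\mathcal O_1$ contain all controllers (1) with $(\varepsilon,\Delta,s_1)\in[0,1]^3$. Let $\mathcal O_S$ contain all controllers that split the horizon into at most $S$ intervals and start a member of $\mathcal O_1$ on each. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

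## 4 Algorithm: Model-free Online Link Adaptation (MOLA)

We use one standard subroutine.

**Fact A** (Audibert & Bubeck, 2009). For $n$ rounds and $K$ arms with losses in $[0,1]$ fixed in advance, the bandit algorithm INF has expected regret at most $C\sqrt{nK}$.

**Epochs and scales.** Let $\delta$ be the largest power of two not exceeding $(S/T)^{1/7}$. We may assume that $\delta$ is below a small absolute constant, since Theorem 1 is otherwise trivial. Divide time into epochs of length $H=\delta^{-5}$.

The scales are $\sigma\in\{1,\frac12,\frac14,\dots,\delta^4\}$. A scale $\sigma>\delta^4$ handles step sizes in $(\sigma/2,\sigma]$, and the last scale handles $[0,\delta^4]$.

Each scale partitions an epoch into sets of slots called *lanes*, and has a finite *library* $\Pi_\sigma$ of policies. A policy starts afresh on each lane and sees only that lane's feedback. An *expert* belongs to one scale and assigns a library policy to each of its lanes.

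**Large steps: $\delta<\sigma\le1$.** The lanes are intervals of length $1/(\delta\sigma)$. The library contains $\mathrm{OLLA}(\varepsilon',\Delta',s')$ for

$$\varepsilon'\in\delta^2\mathbb Z\cap[0,1],\qquad \Delta'\in\delta\sigma\mathbb Z\cap[\sigma/2,\sigma],\qquad s'\in\delta\mathbb Z\cap[3-12\delta,3+\sigma].$$

An expert is a point $(\hat\varepsilon,\hat\Delta,\hat s)$ of a grid of mesh $T^{-2}$ in $[0,1]\times[\sigma/2,\sigma]\times[0,1]$. For a lane starting at $t_0$, it finds the unique point

$$y\in[3,3+\hat\Delta)\cap\big(\hat s+\hat\Delta(\hat\varepsilon(t_0-1)+\mathbb Z)\big).$$

It uses $s'=\delta\lfloor y/\delta\rfloor-12\delta$ and the library values $\varepsilon',\Delta'$ nearest to $\hat\varepsilon,\hat\Delta$.

**Medium steps: $\delta^4<\sigma\le\delta$.** Put $m=\max\{1,\delta^2/\sigma\}$. Cut the epoch into intervals of length $1/(\delta\sigma)$. Split each interval into $m$ lanes by assigning its slots independently and uniformly. The library contains $\mathrm{OLLA}(\varepsilon',m\Delta',2)$ for

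$$\varepsilon'\in\delta\mathbb Z\cap[0,1],\qquad \Delta'\in\delta\sigma\mathbb Z\cap[\sigma/2,\sigma].$$

An expert uses the same library policy on all lanes. Subsampling allows $m$ slow controllers to be tested in parallel.

**Small steps: $\sigma=\delta^4$.** The lanes are intervals of length $\delta^{-3}$. There is one expert and one policy, which runs INF on the rates $\delta\mathbb Z\cap[0,1]$.

**Algorithm 1: MOLA**

Set $\eta=\sqrt{S/(TH)}$. Give weight one to every sequence of experts, indexed by epochs, that has at most $S-1$ changes. In each epoch:

1. Let $w(e)$ be the normalized weight of the sequences that currently use expert $e$. Let $P_\sigma$ be the total of $w(e)$ over experts of scale $\sigma$.
2. Draw a scale $\sigma$ with probability $P_\sigma$.
3. For each lane $b$ of that scale, independently draw an expert from $w$ conditioned on $\sigma$, and run its policy $\pi_b$. Let $q_b$ be the conditional law of $\pi_b$.
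4. Observe the lane losses $\ell_b=|b|-(\text{goodput on }b)$.
5. Writing $\pi_b(e)$ for the policy that $e$ assigns to $b$, set
$$\widehat L(e)=\frac{\mathbb I\{e\text{ has scale }\sigma\}}{P_\sigma}\sum_b\frac{\mathbb I\{\pi_b=\pi_b(e)\}}{q_b(\pi_b)}\,\ell_b .$$
6. Multiply the weight of each sequence that currently uses $e$ by $\exp(-\eta\widehat L(e))$.

There are polynomially many experts. The weights $w(e)$ can be computed in polynomial time by dynamic programming over the current expert and the number of changes.

## 5 Theoretical Analysis

**Theorem 1 (Regret against all scalar tunings).** *For all $T\ge2$, $1\le S\le T$ and $c_1,\dots,c_T\in[0,1]$, MOLA with input $S$ satisfies*

$$\mathrm{Reg}_T(\mathcal O_S)\le C\,S^{1/7}T^{6/7}\log T .$$

The proof rests on two lemmas. The first is an exact form of the telescoping identity for gradient descent, adapted to goodput.

**Lemma A (Goodput identity).** *Fix $\varepsilon\in[0,1]$ and $\Delta\in(0,1]$. There are nondecreasing functions $g,\Phi$ such that, for any bits $n_t$ and any sequence with $y_{t+1}=y_t+\Delta(\varepsilon-n_t)$,*

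$$\sum_{t=1}^n(y_t)_+(1-n_t)=\sum_{t=1}^ng(y_t)+\Phi(y_{n+1})-\Phi(y_1).$$

*Moreover, $|g(y)-(1-\varepsilon)y_+|\le\Delta$ for all $y$, and $0\le\Phi(y)\le30/\Delta$ for $y\le5$.*

The bits are arbitrary, so the identity also applies to a trajectory driven by feedback obtained at a different rate. This freedom lets us dominate a continuum of controllers with small libraries.

**Lemma B (Domination).** *Suppose that a controller follows (1), with fixed $(\varepsilon,\Delta)$ and states in $[-1,2]$, throughout an interval. There is an expert whose expected goodput on every epoch inside that interval is at least the controller's goodput minus $C\delta H$.*

At every scale, the library size times the mean lane length is $O(H)$. This controls the variance of the loss estimates and gives Theorem 1. The proofs are in Appendices A and B.

**Theorem 2 (Lower bound).** *For all sufficiently large $T$ and every randomized scheduler, some capacity sequence in $[0,1]$ gives*

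$$\mathrm{Reg}_T(\mathcal O_1)\ge c\,T^{3/4}/\log^{5/4}T .$$

*The comparators used have BLER targets between $0.09$ and $0.17$, and step sizes $\widetilde\Theta(T^{-1/2})$.*

The construction places a small perturbation along the path of one of roughly $\sqrt T$ tunings. Its sign is redrawn periodically. That OLLA reacts to the sign and profits on average. A scheduler can detect the perturbation only by hitting the same path repeatedly before the sign changes. Appendix C gives the proof.

**Theorem 3 (Side information and MCS tables).** *Let $\mathcal C$ consist of $K$ given count controllers, and let $T\ge2$. Put $\nu=\min\{K,M\}$ if their rates lie in a common table of size $M$, and $\nu=K$ otherwise. There is a scheduler that uses only rates output by the controllers' maps and satisfies, on every capacity sequence,*

$$\mathrm{Reg}_T(\mathcal C)\le C(\nu K\log T)^{1/5}T^{4/5}.$$

Lemma A does not apply to general count controllers, and their counters have no bounded range. The proof in Appendix D uses sparse probes to maintain a lower bound on each hidden NACK count. A lower count gives a higher rate, and the resulting extra NACKs telescope across blocks.

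**Proposition 4 (Side information with a continuum of tunings).** *In (2), take $\varepsilon=\Delta=1/2$, let $Q$ be projection onto $[0,1]$, and let $b_t$ repeat $(0,\frac12,0,0)$. Against the class indexed by $s_1\in[0.01,0.02]$, every scheduler has worst-case regret at least $T/60-2$.*

The proof, in Appendix E, uses capacities specified to exponentially fine precision.

## 6 Discussions

OLLA has hidden state and unbounded memory, but it can be matched with a polynomially vanishing loss per slot. Monotonicity makes this possible. Theorem 2 shows that the hidden state still has a polynomial cost.

**Limitations and Extensions.** We have not determined the minimax exponent for scalar OLLA, which lies in $[3/4,6/7]$. We also do not claim that the exponent in Theorem 3 is optimal. The results exclude state clipping, delayed feedback, HARQ combining and channels that react to the scheduler. They give no BLER guarantee. The bounds establish learnability, and we have not evaluated the algorithms at practical horizons.

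# Appendix: Proofs

We will use the following standard drift estimate (cf. Hajek, 1982).

**Lemma C.** *Let $D_1,\dots,D_{n+1}$ be adapted, with $D_1\le0$ and $D_{t+1}-D_t\le B$ for some $B\ge0$. Let $\lambda>0$ and $\gamma\ge0$. Suppose that*

$$\mathbb E_te^{\lambda(D_{t+1}-D_t)}\le e^{\lambda\gamma}\quad\text{whenever }D_t\ge0.$$

*Then $\Pr(\max_tD_t>B+\gamma n+z)\le(n+1)e^{-\lambda z}$ for all $z>0$.*

*Proof.* An excursion into $[0,\infty)$ starting at time $t_0$ has $D_{t_0}\le B$. Stopped at the end of that excursion, $e^{\lambda(D_t-\gamma(t-t_0))}$ is a nonnegative supermartingale. Apply the maximal inequality and sum over $t_0$. ∎

## A Proof of the Goodput Identity and Domination (Lemmas A and B)

*Proof of Lemma A.* Put $u=\Delta\varepsilon$ and $v=\Delta-u$. Define

$$\Phi(y)=\sum_{i\ge0}(y-u-i\Delta)_+,\qquad g(y)=\Phi(y)-\Phi(y-v).$$

The function $\Phi$ is convex and nondecreasing, so $g$ is nondecreasing. We also have

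$$g(y)+\Phi(y-v)-\Phi(y)=0,\qquad g(y)+\Phi(y+u)-\Phi(y)=y_+ .$$

These are the one-slot identities for a NACK and an ACK. Summing them proves the formula.

For almost every $z\in(y-v,y)$, the derivative $\Phi'(z)=\lceil(z-u)_+/\Delta\rceil$ is within one of $y_+/\Delta$. Integration gives $|g(y)-(1-\varepsilon)y_+|\le v\le\Delta$. Finally, $\Phi(5)\le5(5/\Delta+1)\le30/\Delta$. ∎

*Proof of Lemma B.* Let $\sigma$ be the scale that handles $\Delta$. It suffices to show an expected shortfall of at most $C\delta n$ on each of that scale's intervals, where $n$ is the interval length. Write $G$ for the controller's goodput on the interval.

**Case 1: large steps.** For some $s^\circ\in[0,1]$, the controller's states satisfy

$$s_t\in s^\circ+\Delta(\varepsilon(t-1)+\mathbb Z).$$

Choose the expert nearest to $(\varepsilon,\Delta,s^\circ)$. On a lane starting at $t_0$, write its point as $y=\hat s+\hat\Delta(\hat\varepsilon(t_0-1)+z)$ with $z\in\mathbb Z$. Then $|\hat\varepsilon(t_0-1)+z|\le8/\delta$. Hence $y_0:=s^\circ+\Delta(\varepsilon(t_0-1)+z)$ satisfies

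$$|y_0-y|\le T^{-2}(1+8/\delta+T)\le\delta .$$

In particular, $y_0\in[2,5]$ and $y_0-s'\in[11\delta,14\delta]$.

Let $r_i$ be the library policy's state after $i$ slots, and let $N_i$ be its NACK count. Define the virtual trajectory $y_i=y_0+\Delta(\varepsilon i-N_i)$. Since $r_i=s'+\Delta'(\varepsilon'i-N_i)$,

$$y_i-r_i=(y_0-s')+\frac{\Delta-\Delta'}{\Delta'}(r_i-s')+\Delta(\varepsilon-\varepsilon')i .$$

We have $|\Delta-\Delta'|\le2\delta\Delta'$, $|r_i-s'|\le5$, $|\varepsilon-\varepsilon'|\le\delta^2$ and $\Delta i\le1/\delta$. The last two terms thus total at most $11\delta$ in absolute value, and

$$0\le y_i-r_i\le25\delta. \tag{3}$$

Next, $y_i\ge s_{t_0+i}$ for all $i$. The difference starts nonnegative, is a multiple of $\Delta$, and changes by at most $\Delta$ per slot. When it is zero, (3) shows that a NACK for the library policy is also a NACK for the controller. The difference therefore cannot become negative.

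Apply Lemma A to both trajectories. By monotonicity of $g$ and $\Phi$, the virtual goodput is at least $G-30/\Delta\ge G-60\delta n$. By (3), the library policy earns at most $25\delta n$ less than the virtual goodput.

**Case 2: medium steps.** Since $\Delta\le\delta$ and $1/\Delta\le2\delta n$, Lemma A gives

$$G\le(1-\varepsilon)\sum_t(s_t)_++C\delta n. \tag{4}$$

If $\varepsilon>1-3\delta$, the right side is $O(\delta n)$ and any expert suffices. Otherwise choose library values with $\varepsilon'\in[\varepsilon+2\delta,\varepsilon+3\delta]$ and $|\Delta'-\Delta|\le\delta\sigma/2$.

Fix one of the $m$ lanes. Let $r_t$ be its policy's state, held constant outside the lane, and put $D_t=s_t-r_t$. Initially $D_t\le0$. Whenever $D_t\ge0$, we have $\mathbb I\{r_t>c_t\}\le n_t$, so

$$\mathbb E_t(r_{t+1}-r_t)\ge\Delta'(\varepsilon+2\delta-n_t)\ge s_{t+1}-s_t+\delta\sigma/2 .$$

If $m=1$, the process is deterministic. It decreases whenever it is nonnegative, and its increments are at most $2\sigma$. Thus $D_t\le2\delta$.

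If $m>1$, then $m\sigma=\delta^2$ and $\mathbb E_t(D_{t+1}-D_t)^2\le4m\sigma^2$. The inequality $(x+d)_+^2\le x_+^2+2x_+d+d^2$ gives

$$\mathbb E_t(D_{t+1})_+^2\le(D_t)_+^2-\del1ta\sigma(D_t)_++4m\sigma^2 .$$

Summing over the interval shows that, for either value of $m$,

$$\sum_t\mathbb E(D_t)_+\le4\delta n. \tag{5}$$

Now apply Lemma A to the library policy on its own lane. Slot $t$ belongs to the lane with probability $1/m$, independently of $r_t$. The expected goodput on the lane is therefore at least

$$\frac1m\sum_t\big[(1-\varepsilon')\mathbb E(r_t)_+-m\Delta'\big]-\frac{30}{m\Delta'} .$$

Sum over the $m$ lanes, and use $m\Delta'\le\delta$ and $(r_t)_+\ge(s_t)_+-(D_t)_+$. By (4) and (5), the result is at least $G-C\delta n$.

**Case 3: small steps.** The state varies by at most $\delta$ on a lane. The largest grid rate not exceeding $(\min_ts_t)_+$ therefore earns at least $G-2\delta n$. By Fact A, INF loses at most a further $C\sqrt{n/\delta}=C\delta n$. ∎

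## B Proof of the Main Regret Theorem (Theorem 1)

Ignore the last incomplete epoch, at a cost of at most $H$. Condition on all lane partitions and on the random seeds of the INF policies. Each library policy then has a fixed loss on each lane. Thus $\widehat L(e)$ is an unbiased, nonnegative estimate of expert $e$'s epoch loss. MOLA's expected epoch loss is the $w$-average of these losses.

**Step 1: second moment.** Given the drawn scale, the lane draws are independent. For an expert $e$ of scale $\sigma$,

$$\mathbb E\widehat L(e)^2\le\frac1{P_\sigma}\Big(H^2+\sum_b\frac{|b|^2}{q_b(\pi_b(e))}\Big).$$

For each lane $b$, the sum of $w(e)/(P_\sigma q_b(\pi_b(e)))$ over experts of scale $\sigma$ is at most $|\Pi_\sigma|$. Consequently,

$$\sum_ew(e)\,\mathbb E\widehat L(e)^2\le\sum_\sigma\Big(H^2+|\Pi_\sigma|\sum_{b\text{ of scale }\sigma}|b|^2\Big). \tag{6}$$

Lane lengths are deterministic or binomial, with mean $\bar n_\sigma\ge1$. Hence $\mathbb E\sum_b|b|^2\le2H\bar n_\sigma$. The three ranges give:

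| Steps | Library size | Mean lane length |
|---|---|---|
| Large | $O(\sigma\delta^{-4})$ | $1/(\delta\sigma)$ |
| Medium | $O(\delta^{-2})$ | at most $\delta^{-3}$ |
| Small | $1$ | $\delta^{-3}$ |

Each product is $O(H)$. There are $O(\log T)$ scales, so the expectation of (6) is at most $CH^2\log T$.

**Step 2: aggregation.** The logarithm of the number of expert sequences is at most $CS\log T$. Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight. This gives the usual exponential-weights inequality for every allowed sequence $(e_j)$:

$$\sum_j\sum_ew_j(e)\widehat L_j(e)-\sum_j\widehat L_j(e_j)\le\frac{CS\log T}{\eta}+\frac\eta2\sum_j\sum_ew_j(e)\widehat L_j(e)^2 .$$

There are at most $T/H$ epochs. By Step 1, the expected regret to each such sequence is at most $C\sqrt{STH}\log T$.

**Step 3: comparison with OLLA.** Fix a member of $\mathcal O_S$ and discard the epochs in which it changes tuning. Lemma B supplies an allowed expert sequence for the remaining epochs. Therefore

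$$\mathrm{Reg}_T(\mathcal O_S)\le C\big(\delta T+SH+\sqrt{STH}\log T\big).$$

Since $H=\delta^{-5}$ and $S\le2^7\delta^7T$, this is at most $C\delta T\log T$. ∎

## C Proof of the Lower Bound (Theorem 2)

We construct a random capacity sequence. It suffices to consider deterministic schedulers. Put

$$\ell=\log T,\qquad h=h_0(T\ell)^{-1/4},\qquad \kappa_0=\frac{h^2}{32\ell},$$

where $h_0$ is a small constant chosen at the end. The constants $c,C$ below do not depend on $h_0$, and $T$ is sufficiently large given $h_0$.

**Step 1: the null channel and the candidate paths.** Let $Y$ solve $Y'=1.05/Y-1$ with $Y(0)=1$. Put $\Psi(\tau)=\tau Y'(\tau)/Y(\tau)$. Since $\Psi'(0)=0.05$, there is a constant $\tau_0\in(0,1)$ such that $\Psi'\ge0.025$ on $[0,\tau_0]$.

Time alternates between *rest phases* of length $\lceil4\ell/\kappa_0\rceil$ and *active phases* of length $L=\lfloor\tau_0/(2\kappa_0)\rfloor$. Any incomplete final cycle consists of rest slots. The number $T_a$ of active slots satisfies $cT/\ell\le T_a\le CT/\ell$.

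Set $r_t=0.5$ during rest phases and $r_t=0.525$ during active phases. Under the null law $P_0$, the capacities are independent and

$$P_0(c_t\ge\rho)=\min\{1,r_t/\rho\},\qquad0<\rho\le1 .$$

Every rate earns at most $r_t$ in expectation, with equality on $[r_t,1]$.

Let $\Theta$ be a grid of pairs $\theta=(\alpha,\kappa)\in[0.55,0.6]\times[\kappa_0,2\kappa_0]$, with spacings $h$ and $h\kappa_0$. Thus $|\Theta|\ge ch^{-2}$. Associate with $\theta$ the OLLA with

$$1-\varepsilon=\frac1{2\alpha},\qquad\Delta=2\kappa\alpha^2,\qquad s_1=\alpha .$$

Its reference path is the deterministic sequence

$$\mu_1=\alpha,\qquad\mu_{t+1}=\mu_t+\Delta\big(r_t/\mu_t-(1-\varepsilon)\big).$$

The update is increasing in $\mu_t$ on $[0.5,1]$, so $\mu_t\in[\alpha,1.05\alpha]$. During rest, its distance from $\alpha$ contracts by a factor of at most $1-\Delta/2$ per slot. Each active phase therefore begins within $h$ of $\alpha$.

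During an active phase, $\mu_t/\alpha$ follows Euler's scheme for $Y$ with step $\kappa$. At position $i$ of the phase,

$$|\mu_t-\alpha Y(\kappa i)|\le Ch. \tag{7}$$

**Step 2: few paths can be hit twice.** Say that an active slot *hits* $\theta$ if $|\rho_t-\mu_t(\theta)|\le4h$. By (7), one slot hits $O(1)$ values of $\alpha$ for each $\kappa$. It thus hits at most $C/h$ members of $\Theta$.

Hits at positions $i<j$ of one phase determine $\log(Y(\kappa j)/Y(\kappa i))$ to within $Ch$. The derivative of this expression in $\kappa$ is

$$\frac{\Psi(\kappa j)-\Psi(\kappa i)}{\kappa}\ge0.025(j-i).$$

So at most $CL/(j-i)$ members of $\Theta$ are hit by both slots.

Let $J_\theta$ count the hits on $\theta$ in one phase. Summing over pairs of slots, and using $1/h\le L$, gives

$$\sum_\theta J_\theta\le CL/h,\qquad\sum_\theta J_\theta^2\le CL^2\ell \tag{8}$$

for every sequence of rates.

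**Step 3: the perturbed channels.** Let $\phi(z)=(3-|z-1|)_+$ and $\beta=1/24$. The function $\phi$ is 1-Lipschitz, vanishes outside $[-2,4]$, and equals $2+z$ on $[-1,1]$.

Under $P_\theta$, draw an independent uniform sign $\xi$ for each active phase. Given the signs, the capacities are independent. Rest slots follow the null law. Active slots have survival function

$$A_t^\xi(\rho)=\min\{1,r_t/\rho\}+\xi\beta h\,\phi\big((\rho-\mu_t)/h\big).$$

On the support of the perturbation, the first term has slope at most $-1/2$ and is bounded away from zero and one. Thus $A_t^\xi$ is a valid survival function.

**Step 4: the associated OLLA profits.** Fix any sign sequence and put $e_t=s_t-\mu_t$. When $h/2\le|e_t|\le h$, the mean drift toward zero is at least

$$\Delta\Big(\frac{r_t|e_t|}{s_t\mu_t}-3\beta h\Big)\ge\frac{\Delta h}8 .$$

Each increment has magnitude at most $\Delta$ and conditional range of length $\Delta$. By Hoeffding's lemma, Lemma C applies with $\lambda=h/\Delta$ and $\gamma=0$ to the processes $\pm e_t-h/2$, stopped when $|e_t|>h$. Taking $z=h/4$ gives

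$$\Pr(\max_t|e_t|>h)\le2(T+1)e^{-h^2/(4\Delta)}\le T^{-2}. \tag{9}$$

Within an active phase, couple the runs $s_t^+$ and $s_t^-$ for the two signs. Start them from the same state, and generate their ACKs from common uniform variables. Their difference is a multiple of $\Delta$ and $A_t^+\ge A_t^-$, so $s_t^+\ge s_t^-$ throughout.

When both states are within $h$ of $\mu_t$,

$$A_t^+(s_t^+)-A_t^-(s_t^-)\ge2\beta h-2(s_t^+-s_t^-).$$

Let $d_i=\mathbb E(s_t^+-s_t^-)$ at position $i$. Using (9) to absorb the exceptional event,

$$d_{i+1}\ge(1-2\Delta)d_i+\Delta\beta h .$$

Since $\Delta L\ge c$, we obtain $d_i\ge ch$ for $i\ge L/2$.

The function $s\mapsto sh\,\phi((s-\mu_t)/h)$ has slope at least $1/2$ on $[\mu_t-h,\mu_t+h]$. Averaged over the sign, OLLA's expected goodput in this slot is therefore at least

$$r_t+\beta d_i/4-CT^{-2}.$$

In a rest slot it is at least $r_t-CT^{-2}$. For an absolute constant $c_1>0$, its total goodput thus satisfies

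$$\mathbb E_\theta G(\theta)\ge\sum_tr_t+c_1hT_a. \tag{10}$$

**Step 5: the scheduler obtains little information.** Condition on the feedback before an active phase. For sign $\xi$, the likelihood ratio of that phase's feedback relative to $P_0$ has the form $\prod_t(1+\xi X_t)$. Under $P_0$, the $X_t$ are martingale differences, and

$$|X_t|\le Ch\,\mathbb I\{t\text{ hits }\theta\}.$$

Write $Z=\sum X_t$, $V=\sum X_t^2$ and $R=\sum(\operatorname{artanh}X_t-X_t)$. The likelihood ratio averaged over the sign is

$$\Lambda=\prod_t(1-X_t^2)^{1/2}\,\cosh(Z+R).$$

Since $\log\cosh x\ge x^2/2-x^4/12$ for every real $x$,

$$-\log\Lambda\le\frac{V-Z^2}2+|ZR|+C(V^2+Z^4+R^4).$$

We have $|R|\le\sum|X_t|^3\le\min\{V^{3/2},ChV\}$. Also $h^2V\le Ch^4L=o(1)$, so $R^4\le V^2$.

Martingale orthogonality gives $\mathbb E_0Z^2=\mathbb E_0V$. Burkholder's (1966) inequality gives $\mathbb E_0Z^4\le C\mathbb E_0V^2$, and Hölder's inequality then gives $\mathbb E_0|ZR|\le C\mathbb E_0V^2$. Hence

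$$\mathbb E_0[-\log\Lambda]\le C\mathbb E_0V^2\le Ch^4\mathbb E_0J_\theta^2 .$$

Apply the chain rule over the $T_a/L$ phases and use (8). For the laws of the complete feedback sequence,

$$\frac1{|\Theta|}\sum_\theta\mathrm{KL}(P_0\|P_\theta)\le Ch^6L\ell T_a\le Ch^4\ell T=Ch_0^4. \tag{11}$$

**Step 6: conclusion.** Under $P_\theta$, a slot earns at most $r_t$ in expectation, plus $3\beta h$ if it hits $\theta$. By (8), (11) and Pinsker's inequality, the expected number of hits on the true $\theta$, averaged over $\Theta$, is at most $C(h+h_0^2)T_a$.

Comparison with (10) gives average regret at least

$$hT_a\big(c_1-C(h+h_0^2)\big).$$

For a sufficiently small constant $h_0$, this is $\Omega(hT/\ell)=\Omega(T^{3/4}\ell^{-5/4})$. Some deterministic capacity sequence attains at least the average. ∎

## D Proof for Count Controllers (Theorem 3)

Put $\delta=(\nu K\log T/T)^{1/5}$. We may assume that $\delta\le1/2$. Set

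$$p=\frac\delta\nu,\qquad\lambda=p\delta,\qquad W=\Big\lceil\frac1p+\frac{3\log T}\lambda\Big\rceil,\qquad L=\Big\lceil\frac W\delta\Big\rceil .$$

Then $L\le C\nu\delta^{-3}\log T=C\delta^2T/K$.

**The scheduler.** Keep a tracker $x_{k,t}$ for each controller, starting at zero. In slot $t$, the rates $f_{k,t}(\lfloor x_{k,t}\rfloor)$ take at most $\nu$ distinct values. Transmit each distinct value as a *probe* with probability $p$, these events being disjoint. Update

$$x_{k,t+1}=x_{k,t}-\delta+p^{-1}\mathbb I\{f_{k,t}(\lfloor x_{k,t}\rfloor)\text{ is probed and gives a NACK}\}.$$

Divide time into blocks of length $L$, with the last block possibly shorter. At the start $t_0$ of each block, use INF to select a controller $k$, and set $y=\lfloor x_{k,t_0}\rfloor-W$. In every non-probe slot, transmit at rate $f_{k,t}(y)$ and increment $y$ after a NACK. Leave $y$ unchanged in probe slots. At the end of the block, give INF the loss $1-(\text{non-probe goodput})/L$.

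The trackers and probes do not depend on INF's choices. Conditional on them, every controller has a fixed loss on every block. By Fact A, the regret to selecting one controller in all blocks is at most

$$CL\sqrt{K\lceil T/L\rceil}\le C\delta T .$$

It remains to compare that policy with the true run of the controller. Fix the controller and drop $k$. Write $n_t(j)=\mathbb I\{f_t(j)>c_t\}$, which is nonincreasing in $j$, and put $\hat n_t=n_t(\lfloor x_t\rfloor)$.

**Step 1: the tracker does not exceed the true count by much.** Let $D_t=x_t-N_t$. When $D_t\ge0$, we have $\hat n_t\le n_t(N_t)$. Using $e^\delta-1\le\delta(1+\delta)$,

$$\mathbb E_te^{\lambda(D_{t+1}-D_t)}\le\exp\big(\hat n_tp(e^\delta-1)-\lambda\delta-\lambda n_t(N_t)\big)\le1 .$$

By Lemma C, with probability $1-O(T^{-2})$,

$$x_t\le N_t+W\qquad\text{for all }t\le T+1. \tag{12}$$

**Step 2: the tracker keeps up with the block counter.** Within a block, let $D_t=y_t-x_t$. When $D_t\ge0$, the increment of $y_t$ is at most $\hat n_t$. Using $e^{-\delta}-1\le-\delta(1-\delta)$,

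$$\mathbb E_te^{\lambda(D_{t+1}-D_t)}\le\exp\big(\lambda\hat n_t+\lambda\delta+\hat n_tp(e^{-\delta}-1)\big)\le e^{2\lambda\delta}.$$

All increments of $D_t$ are at most $2\le1/p$. Apply Lemma C and a union bound over blocks. With probability $1-O(T^{-2})$, every block satisfies $y_{\rm end}\le x_{\rm end}+W+2\delta L$, and hence

$$y_{\rm end}-y_{\rm start}\le x_{\rm end}-x_{\rm start}+2W+1+2\delta L. \tag{13}$$

**Step 3: extra NACKs telescope.** Assume (12) and (13). Each block starts with $y_t\le N_t$. This order persists, because equal counters receive the same update unless $y_t$ is frozen by a probe.

In a non-probe slot, the scheduler's rate is therefore at least the controller's rate. Its shortfall is at most $n_t(y_t)-n_t(N_t)$. If there are $P$ probes, the total shortfall is at most

$$\sum_{\rm blocks}(y_{\rm end}-y_{\rm start})-N_{T+1}+2P .$$

By (12) and (13), this is at most

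$$W+\lceil T/L\rceil(2W+1+2\delta L)+2P .$$

Since $\mathbb EP\le\delta T$, the expected shortfall is $O(\delta T)$. The exceptional events contribute $O(1/T)$. ∎

## E Proof of Proposition 4

Draw $U$ uniformly from $[0.01,0.02]$, and put $\gamma=2^{-T}/(100T)$. For each four-slot cycle, independently choose one of these capacity vectors with equal probability:

$$\big(U,\;U+\tfrac34,\;U,\;0\big),\qquad\big(U-\gamma,\;U+\tfrac14,\;U,\;0\big).$$

Give any remaining slots capacity zero.

Consider the controller with $s_1=U$. Its offset after the first slot is $U+\frac14$ in the first case and $U-\frac14$ in the second. In both cases it transmits exactly at capacity in the second slot. Its offset is $U+\frac14$ after the third slot and $U$ after the fourth. It therefore earns at least $1/2$ per cycle in expectation.

Now modify the channel so that the first capacity of every cycle is $U$. Given $U$ and the past feedback, the two possible second capacities are equally likely. Every scheduler then earns at most

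$$2U+\max\{U+\tfrac14,\ \tfrac12(U+\tfrac34)\}\le0.425$$

per cycle in expectation.

A deterministic scheduler has fewer than $2^T$ possible rates in its decision tree. Its runs on the original and modified channels agree unless one of these rates lies in $(U-\gamma,U]$. This has probability at most $100\cdot2^T\gamma=1/T$.

Its expected regret on the original channel is thus at least $0.075\lfloor T/4\rfloor-1\ge T/60-2$. Averaging over the scheduler's random seed extends the bound to randomized schedulers. ∎
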